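# A Semidefinite Programming Method for Choice Network Revenue Management with Small Consideration Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Segment-based relaxations make choice network revenue management computable when each customer segment considers only a few products. We determine how much accuracy this assumption can buy. Suppose that every segment follows a random utility model and considers at most $k$ products, with arbitrary overlap between segments. We add one semidefinite constraint to the segment-based program $SDCP$. We show that the worst-case ratio of the choice deterministic linear program $CDLP$ to the resulting bound is $\alpha_k=(9/e+o(1))/k$ as $k\to\infty$. Under the Unique Games Conjecture this bound is optimal for every $k\ge2$: approximating $CDLP$ or the dynamic program within any factor larger than $\alpha_k$ is NP-hard, even for multinomial-logit segments. If each product uses $o(k)$ resources, randomized rounding gives a policy that earns a fraction $(9/e-o(1))/k$ of the optimal expected revenue, at all capacity levels. With product cuts in place of the semidefinite constraint, the worst-case ratio is exactly $2(1-1/k)^{k-1}/k$. This is smaller than $\alpha_k$ for every $k$, by a factor that tends to $4.5$.

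**Key words.** assortment optimization, network revenue management, semidefinite programming, hardness of approximation

## 1 Introduction and literature review

In network revenue management a firm sells products that draw on shared, perishable resources. When customers choose among the products on sale, the firm has to pick an offer set in every period. The resulting dynamic program is too large to solve, and the usual substitute is the linear program $CDLP$ of Gallego et al. [9] and Liu and van Ryzin [15]. This program has one column for each offer set. Finding an improving column is NP-hard once the segments' consideration sets overlap (Bront, Méndez-Díaz, and Vulcano [6]).

Talluri [21] proposed to get around this by exploiting the small size of consideration sets. His relaxation $SDCP$ enumerates the subsets of each consideration set separately, and so needs no parametric choice model. Meissner, Strauss, and Talluri [17] link the segments by product cuts, which often recover the $CDLP$ value in experiments. Strauss and Talluri [20] prove that the cuts are exact for certain tree-like overlap structures. This leaves the question behind the whole approach. If we know only that consideration sets have at most $k$ products, how good a bound and how good a policy can be computed?

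Partial answers are known for assortment optimization, which is the case of one period and no binding capacities. Let

$$\gamma_k=\frac1k\Big(1-\frac1k\Big)^{k-1}\sim\frac1{ek}.$$

Aouad et al. [2] obtain a guarantee of $1/(ek)$ by offering each product with probability $1/k$. Feldman, Paul, and Topaloglu [7] round a linear program to obtain $2\gamma_k$, and improve this for $k=2$. As far as we know, $2\gamma_k$ is the best earlier guarantee for general $k$. On the negative side, the reduction from independent set in [2] can be combined with the bounded-degree result of Austrin, Khot, and Safra [4]. This leaves a gap of order $\log^2k$, so it does not settle the order of the threshold. For networks, Ma et al. [16] give a guarantee of $1/(1+d)$ when products use at most $d$ resources, but under customer choice their policy has to solve assortment problems.

In this paper we close the gap, including the leading constant, for random utility models. The bound we use, called $SSDP$, is $SDCP$ with the requirement that the pairwise offer probabilities come from one positive semidefinite matrix. Write $\alpha_k$ for the worst-case ratio of $CDLP$ to $SSDP$. Our results are the following.

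(i) We have $\alpha_k=(9/e+o(1))/k$ as $k\to\infty$ (Theorems 1 and 2).

(ii) If $d=o(k)$, a policy for the stochastic problem earns a fraction $(9/e-o(1))/k$ of the $SSDP$ value (Theorem 1).

(iii) Under the Unique Games Conjecture, improving on $\alpha_k$ is NP-hard for every fixed $k\ge2$ (Theorem 3).

(iv) The worst-case ratio for product cuts is exactly $2\gamma_k$, and $\alpha_k>2\gamma_k$ for every $k\ge 2$ (Theorem 4).

The number 9 has a simple origin. Suppose that the relaxation claims that, with probability $z$, a product is open while all the products that a customer prefers to it are closed. If $z>1/9$, Gaussian rounding makes this happen with probability much larger than $1/k$. At $z=1/9$, the claim is compatible with a matrix that treats all products alike and so gives no guidance.

We use several ideas from the study of constraint satisfaction. Without capacities, $SSDP$ is the basic semidefinite relaxation of Raghavendra [19], and we use his theorem that turns integrality gaps into hardness. Rounding at a high Gaussian threshold goes back to Karger, Motwani, and Sudan [12]. Austrin and Håstad [3] identified the role of distributions with equal means and equal nonnegative correlations. Other debts are noted where they arise.

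### 1.1 Notation

There are $T$ periods, $I$ resources, and a set $N=\{1,\dots,J\}$ of products. Product $j$ has fare $r_j\ge0$. The 0-1 resource-product incidence matrix is $A$, with columns $A_j$, and each column has at most $d$ ones. The initial capacities $c=(c_1,\dots,c_I)$ are positive integers.

For $S\subseteq N$, let $\chi_j(S)=1$ if $j\in S$ and $\chi_j(S)=-1$ otherwise. Let $\chi_0(S)=1$.

### 1.2 Demand model

In each period at most one customer arrives. A customer of segment $l\in\{1,\dots,L\}$ arrives with probability $\lambda_l$, independently across periods, and the firm does not observe the segment. Segment $l$ has a consideration set $C_l\subseteq N$ with $|C_l|\le k$, where $k\ge2$. When $S$ is offered, the segment buys $j$ with probability $P_{lj}(S)=P_{lj}(S\cap C_l)$. These probabilities, at most $Lk2^k$ numbers, are part of the input.

We assume throughout that each segment follows a *random utility model*. That is, the customer draws a random ordered list of products from $C_l$ and buys the first offered product on the list, if there is one. Multinomial logit (MNL), probit, and Markov chain choice are examples. Our algorithm does not need to know the distribution of lists.

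A *clause* is a pair $(j,B)$ with $j\notin B$ and $|B|\le k-1$. We call $j$ its head and the members of $B$ its tails. A set $S$ *satisfies* the clause if $j\in S$ and $S\cap B=\emptyset$. Let $q_l(j,B)$ be the probability that $j$ is on the list of a segment-$l$ customer and that $B$ is exactly the set of products before it. Then

$$P_{lj}(S)=\sum_{B\subseteq C_l\setminus\{j\}}q_l(j,B)\,\mathbb 1[S\text{ satisfies }(j,B)].\tag{1}$$

The probability of selling $j$ in a period is $D_j(S)=\sum_l\lambda_lP_{lj}(S)$, and $D(S)$ is the vector of these probabilities. By (1),

$$D_j(S')\ge D_j(S)\qquad\text{whenever } j\in S'\subseteq S.\tag{2}$$

### 1.3 Dynamic program

Let $U(c')=\{j:A_j\le c'\}$ be the set of products available at remaining capacity $c'$. With $V_{T+1}=0$, the value function satisfies

$$V_t(c')=V_{t+1}(c')+\max_{S\subseteq U(c')}\sum_{j\in S}D_j(S)\big[r_j+V_{t+1}(c'-A_j)-V_{t+1}(c')\big].$$

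The optimal expected revenue is $V^{DP}=V_1(c)$.

## 2 Approximations and upper bounds

Each program below has the form

$$\max\ T\,r^\top x\qquad\text{s.t.}\qquad T\,Ax\le c.\tag{3}$$

They differ in which per-period sales vectors $x$ they allow.

### 2.1 Choice deterministic linear program ($CDLP$)

$CDLP$ allows $x=\sum_Sw_SD(S)$ for any probability distribution $w$ on subsets of $N$. It is known that $V^{DP}\le V^{CDLP}$ [9, 15].

### 2.2 Segment-based program ($SDCP$) and product cuts

$SDCP$ chooses a separate distribution $w^l$ on the subsets of each $C_l$, and sets

$$x_j=\sum_l\lambda_l\sum_{S\subseteq C_l}w^l_SP_{lj}(S)=\sum_l\lambda_l\sum_Bq_l(j,B)\,z_l(j,B).\tag{4}$$

Here $z_l(j,B)$ is the probability under $w^l$ that $(j,B)$ is satisfied. The full family of product cuts requires $w^l$ and $w^m$ to induce the same distribution on subsets of $C_l\cap C_m$, for all $l,m$. We call the resulting program $SDCP+$.

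### 2.3 Segment-based semidefinite program ($SSDP$)

$SSDP$ adds to $SDCP$ a symmetric matrix $Y$, indexed by $\{0\}\cup N$ and with unit diagonal, subject to

$$Y\succeq0,\qquad Y_{jj'}=\sum_{S\subseteq C_l}w^l_S\,\chi_j(S)\chi_{j'}(S)\quad\forall l,\ \forall j,j'\in C_l\cup\{0\}.\tag{5}$$

**Proposition 1.** $V^{CDLP}\le V^{SSDP}\le V^{SDCP}$.

*Proof.* Let $S$ be drawn from a feasible $CDLP$ distribution. Take $w^l$ to be the law of $S\cap C_l$, and take $Y=E[\chi(S)\chi(S)^\top]$. This satisfies (5) and gives the same $x$. The second inequality holds because we have only added constraints. □

We define

$$\alpha_k=\inf\ V^{CDLP}/V^{SSDP},$$

where the infimum is over all instances of §1.1–1.2 with $V^{SSDP}>0$.

## 3 Solution procedure

Fix a feasible solution of $SSDP$, and write $Y$ as the Gram matrix of unit vectors $u_0,\dots,u_J$. We first round these vectors to a random offer set that sells enough of every product. We then remove the excess sales.

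### 3.1 Rounding

**Lemma 1.** *Let $B\cup\{j\}\subseteq C_l$ and $s=\sqrt{z_l(j,B)}>0$. After adding one dimension to the space, there is a unit vector $v$ with $\langle v,u_j\rangle=s$ and $\langle v,u_b\rangle=-s$ for all $b\in B$.*

*Proof.* By (5), the functions $\chi_{j'}\in L^2(w^l)$, $j'\in C_l$, have the same Gram matrix as the vectors $u_{j'}$. So $\chi_{j'}\mapsto u_{j'}$ extends to a linear isometry between their spans.

Let $h$ be the indicator that the clause is satisfied, divided by $s$. Then $\|h\|=1$, $\langle h,\chi_j\rangle=s$, and $\langle h,\chi_b\rangle=-s$ for $b\in B$. Project $h$ onto the span of the $\chi_{j'}$ and apply the isometry. The result has the required inner products and norm at most one. A component in the new dimension makes it a unit vector. □

*Gaussian rounding* draws a standard Gaussian vector $g$ and offers

$$S=\{j:\langle g,u_j\rangle>\tau\},\qquad\tau=\sqrt{\tfrac43\ln k}.$$

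**Lemma 2.** *There is an absolute constant $\kappa>0$ such that, if $s=\sqrt{z_l(j,B)}\ge1/3$, Gaussian rounding satisfies $(j,B)$ with probability at least*

$$\frac{\kappa}{\ln k}\;k^{-4/(3+3s)}.$$

*Proof.* Take $v$ from Lemma 1. The extra dimension does not change the law of $S$. Put $\sigma=\sqrt{1-s^2}$, and choose a unit vector $v'\perp v$ with $u_j=sv+\sigma v'$. Each tail can be written as

$$u_b=-sv+p_bv'+h_b,\qquad h_b\perp v,v',\qquad p_b^2+\|h_b\|^2=\sigma^2.$$

Let $\Lambda=\sqrt{2\ln k}$, so that $\Lambda^2=\frac32\tau^2$. Let $\delta=1/\Lambda\le1$ and $\tau'=\tau\sigma/(1+s)$. Consider the events

$$\begin{aligned}
E_1&:\quad \tau+3\delta<\langle g,v\rangle<\tau+4\delta\quad\text{and}\quad\tau'<\langle g,v'\rangle<\tau'+\delta,\\
E_2&:\quad \langle g,h_b\rangle\le\Lambda\|h_b\|\quad\text{for all }b\in B.
\end{aligned}$$

They are independent, since they depend on orthogonal components of $g$.

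We first show that the clause is satisfied on $E_1\cap E_2$. Since $\sigma\tau'=(1-s)\tau$, the head has $\langle g,u_j\rangle>s\tau+\sigma\tau'=\tau$ and is offered. For a tail,

$$\begin{aligned}
\langle g,u_b\rangle&\le-s(\tau+3\delta)+p_b\tau'+\delta+\Lambda\|h_b\|\\
&\le-s\tau+\sigma\sqrt{\tau'^2+\Lambda^2}\\
&=\tau\Big(-s+\sqrt{(1-s)^2+\tfrac32(1-s^2)}\Big).
\end{aligned}$$

The second line uses $3s\ge1$ and the Cauchy–Schwarz inequality. The last bracket is decreasing on $[1/3,1]$, and at $s=1/3$ it equals $-\frac13+\frac43=1$. So no tail is offered.

It remains to bound the two probabilities. A union bound gives $\Pr(E_2)\ge1-\frac k2e^{-\Lambda^2/2}=\frac12$.

The event $E_1$ is a square of area $\delta^2$, all of whose points lie within $5\delta$ of $(\tau,\tau')$. The squared norm of $(\tau,\tau')$ is $2\tau^2/(1+s)\le\Lambda^2$. The Gaussian density on the square is therefore at least

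$$\frac1{2\pi}\exp\Big(-\frac{\tau^2}{1+s}-5\delta\Lambda-\frac{25}2\delta^2\Big)\ge\frac{e^{-18}}{2\pi}\,k^{-4/(3+3s)}.$$

Multiplying by $\delta^2=1/(2\ln k)$ and by $\frac12$ proves the lemma. □

*Independent rounding* offers each product independently with probability $1/k$. It satisfies every clause with probability at least $\gamma_k$. Set

$$\eta=\frac1{\ln k},\qquad\epsilon=\frac{15\ln\ln k}{\ln k},\qquad\rho_k=9\gamma_k\frac{(1-\eta)^2}{(1+\epsilon)^2}.$$

Thus $\rho_k=\frac9{ek}\big(1-O(\frac{\ln\ln k}{\ln k})\big)$. *Mixed rounding* uses Gaussian rounding with probability $\eta$, and independent rounding otherwise.

**Proposition 2.** *For all $k$ above an absolute constant, mixed rounding gives $E[D(S)]\ge\rho_kx/(1-\eta)$.*

*Proof.* By (1) and (4), it suffices to satisfy each clause with probability at least $9\gamma_k(1-\eta)z/(1+\epsilon)^2$, where $z=z_l(j,B)$.

If $z\le(1+\epsilon)^2/9$, independent rounding contributes at least $(1-\eta)\gamma_k$, which is enough.

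Otherwise $s=\sqrt z>(1+\epsilon)/3$. For large $k$ we have $\epsilon\le1$, so $4/(3+3s)\le1-\epsilon/5$. Since $k^{\epsilon/5}=\ln^3k$, Lemma 2 shows that Gaussian rounding contributes at least

$$\eta\cdot\frac\kappa{\ln k}\cdot\frac{\ln^3k}k=\frac{\kappa\ln k}k.$$

This exceeds $9\gamma_k$ for large $k$. □

### 3.2 From offer sets to a policy

The rounded set may sell more than the capacities allow. Part (a) of the next lemma is the sub-assortment sampling, or probability matching, of Feng, Niazadeh, and Saberi [8] and Goyal, Iyengar, and Udwani [10].

**Lemma 3.** *(a) Given $S$ and $0\le y\le D(S)$, we can compute in polynomial time the distribution of a random set $S'\subseteq\{j:y_j>0\}$ with $E[D(S')]=y$.*

*(b) Suppose that $x\ge0$, $TAx\le c$ and $0\le\rho\le1$. If a random set $S$ has $E[D(S)]\ge\rho x$, then $CDLP$ has a feasible solution with sales vector $\rho x$.*

*Proof.* (a) Start from $y^0=y$. While $y^n\ne0$, let $S_n$ be its support, and put

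$$\omega_n=\min_{j\in S_n}y^n_j/D_j(S_n),\qquad y^{n+1}=y^n-\omega_nD(S_n).$$

The denominators are positive by (2), and the support shrinks at each step. A product $j$ in the last support belongs to every $S_n$. Hence, by (2),

$$y_j=\sum_n\omega_nD_j(S_n)\ge y_j\sum_n\omega_n,$$

and so $\sum_n\omega_n\le1$. Offer $S_n$ with probability $\omega_n$, and offer the empty set with the remaining probability.

(b) Let $\phi_j=\rho x_j/E[D_j(S)]\le1$, with $0/0=0$. Draw $S$ and apply (a) to $y_j=\phi_jD_j(S)$. □

**Theorem 1.** *For all $k$ above an absolute constant, a randomized algorithm with polynomial expected running time computes*

*(a) a feasible solution of $CDLP$ of value $\rho_kV^{SSDP}$, and*

*(b) a policy with expected revenue at least $\rho_k(1-d\rho_k)V^{SSDP}$.*

*In particular, $\alpha_k\ge\rho_k$.*

*Proof.* Solve $SSDP$ to obtain $x$. Draw $K=\lceil4ek\ln(2J)/\eta^2\rceil$ sets independently by mixed rounding, and let $\bar D$ be the average of their sales vectors.

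If $D_j(\{j\})=0$ then $x_j=0$. For any other $j$, the variable $D_j(S)/D_j(\{j\})$ lies in $[0,1]$, and its mean is at least $(1-\eta)\gamma_k\ge1/(2ek)$. The Chernoff bound gives

$$\Pr\big(\bar D_j<(1-\eta)E[D_j(S)]\big)\le e^{-\eta^2K/(4ek)}\le\frac1{2J}.$$

By Proposition 2, $\bar D\ge\rho_kx$ with probability at least $1/2$. We check this inequality and resample until it holds. Lemma 3(b), applied to a uniform draw from the $K$ sets, then gives (a).

For (b), let $\phi_j=\rho_kx_j/\bar D_j$, with $0/0=0$. Let $U_t$ be the set of products available in period $t$. In that period, draw $S$ uniformly from the $K$ sets, and offer the random set that Lemma 3(a) gives for

$$y_j=\phi_jD_j(S)\,\mathbb 1[j\in U_t].$$

This offers only available products. Given the past, it sells $j$ with probability exactly $\rho_kx_j\mathbb 1[j\in U_t]$.

The expected total use of resource $i$ is thus at most $\rho_kT(Ax)_i\le\rho_kc_i$. By Markov's inequality, the resource is ever exhausted with probability at most $\rho_k$. Hence $\Pr(j\in U_t)\ge1-d\rho_k$ for all $j$ and $t$. Summing the expected revenue over products and periods proves (b). □

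### 3.3 Complexity

$SSDP$ has at most $L2^k$ probability variables and one matrix of order $J+1$. Offering each product independently with a small positive probability gives a strictly feasible point. As is customary, we suppress the arbitrarily small errors from solving the program and sampling Gaussians in finite precision.

If the lists are given explicitly, the factor $2^k$ can be removed. Keep the unit vectors $u_j$, and replace the distributions $w^l$ by one vector $f$ for each clause that occurs in a list. Impose

$$\langle f,u_j\rangle=\|f\|^2=-\langle f,u_b\rangle\qquad\forall b\in B,$$

and use $z=\|f\|^2$ in (4). This program is a relaxation of $CDLP$, as one sees by taking $u_j=\chi_j$ and letting $f$ be the indicator of the clause in $L^2(w)$. The vector $f/\|f\|$ plays the role of $v$ in Lemma 1, and the rest of the analysis is unchanged.

## 4 Limits of approximation

### 4.1 Relationship between networks and clause systems

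A *clause system* $H$ is a finite collection of clauses, with nonnegative weights whose sum is at most one. Let $\mathrm{opt}(H)$ be the largest weight satisfied by a single set. Let $\mathrm{sdp}(H)$ be the value of the following relaxation. Each clause $(j,B)$ has its own distribution on subsets of $B\cup\{j\}$, these distributions are linked by a matrix as in (5), and the objective is the weighted sum of the probabilities that the clauses are satisfied.

A clause system is not immediately a revenue problem, because a customer who buys a tail also pays. We can make that payment negligible by pricing the head far above the tails, as in [2]. However, the head-tail relation may have cycles, and then no such fares exist. We remove the cycles by making copies of each product at many fare levels, arranged so that the levels are of almost no use to the seller. Multiscale orderings of this kind appear in work on directed cuts and ordering problems [1, 11].

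**Lemma 4.** *Fix $k$ and $\varepsilon>0$. From a clause system $H$ we can construct in polynomial time an instance with $T=d=1$ such that*

$$V^{DP}=V^{CDLP},\qquad|V^{CDLP}-\mathrm{opt}(H)|\le\varepsilon,\qquad V^{SSDP}\ge\mathrm{sdp}(H)-\varepsilon.$$

*The segments can be taken to be all deterministic lists, or all MNL.*

*Proof.* Choose large integers $m$ and $R$. Identify the *levels* $a\in\{0,\dots,2^m-1\}$ with binary strings of length $m$, most significant digit first. For each element $j$ of $H$ and each level $a$, create a product $(j,a)$ with fare $R^a$ and its own resource of capacity one. Since $T=1$, the capacities impose no restriction, and $V^{DP}=V^{CDLP}=\max_Sr^\top D(S)$.

The segments are the outcomes of the following experiment.

1. Pick a clause $(j,B)$ with probability equal to its weight. Any remaining probability produces no segment.
2. Pick $n$ uniformly from $\{0,\dots,m-1\}$, and pick a uniform binary string $p$ of length $n$.
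3. Pick a level $a$ uniformly among those beginning with $p1$. For each $b\in B$, independently pick a level $a_b$ uniformly among those beginning with $p0$.

The list of the segment consists of the products $(b,a_b)$ in a fixed order, followed by $(j,a)$. If the outcome $l$ has probability $\pi_l$, set $\lambda_l=\pi_lR^{-a}$.

Since $a_b<a$, segment $l$ contributes $\pi_l$ to the revenue when it buys its head, and at most $\pi_l/R$ otherwise. So the revenue of $S$ is within $1/R$ of

$$W(S)=E\Big[f_j(p1)\prod_{b\in B}\big(1-f_b(p0)\big)\Big].$$

Here $f_j(p)$ is the fraction of the levels $a$ beginning with $p$ for which $(j,a)\in S$. Offering all levels of the elements of an optimal set for $H$ gives $W(S)=\mathrm{opt}(H)$.

Conversely, fix any $S$ and any element $j$. Along the prefixes of a uniform string of length $m$, $f_j$ is a martingale with values in $[0,1]$. Its expected squared increments therefore sum to at most $1/4$. Also $|f_j(p0)-f_j(p)|=|f_j(p1)-f_j(p)|$. By Cauchy–Schwarz, the random string $p$ of step 2 satisfies

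$$E|f_j(p0)-f_j(p)|=E|f_j(p1)-f_j(p)|\le\frac1{2\sqrt m}.$$

The clause is independent of $p$. Replacing the at most $k$ factors in $W(S)$ one at a time gives

$$W(S)\le E\Big[f_j(p)\prod_{b\in B}\big(1-f_b(p)\big)\Big]+\frac k{2\sqrt m}.$$

For fixed $p$, the expectation on the right is the expected weight satisfied when each element $j'$ is included independently with probability $f_{j'}(p)$. It is thus at most $\mathrm{opt}(H)$. Hence $|V^{CDLP}-\mathrm{opt}(H)|\le1/R+k/(2\sqrt m)$.

Next, take an optimal solution for $\mathrm{sdp}(H)$. Give $(j,a)$ the vector of $j$, and give each segment the distribution of its clause. This is feasible for $SSDP$ and has value at least $\mathrm{sdp}(H)$.

For the MNL version, replace a list of length $h$ by the weights $Q^h,Q^{h-1},\dots,Q$ in list order, with no-purchase weight 1. For any offer set, the choice differs from that of the list with probability at most $1/(Q-1)$. Each segment contributes between $0$ and $\pi_l$. So all the values above change by at most $1/(Q-1)$.

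Finally, choose $m,R,Q$ so that $k/(2\sqrt m)+1/R+1/(Q-1)\le\varepsilon$. These numbers depend only on $k$ and $\varepsilon$, so the construction takes polynomial time. □

**Proposition 3.** *$\alpha_k=\inf_H\mathrm{opt}(H)/\mathrm{sdp}(H)$, the infimum being over clause systems of positive total weight.*

*Proof.* Call the right-hand side $\alpha'$. Letting $\varepsilon\to0$ in Lemma 4 gives $\alpha_k\le\alpha'$.

For the converse, take an optimal $SSDP$ solution of any instance, and any vector $y\ge0$. Form one clause for each triple $(l,j,B)$, with weight $y_j\lambda_lq_l(j,B)$. Rescaling the weights does not affect ratios. The marginals of the $w^l$, together with $Y$, give a relaxed solution of value $y^\top x$, by (4). By (1), a set $S$ satisfies weight $y^\top D(S)$. Therefore

$$\max_Sy^\top D(S)\ge\alpha'y^\top x\qquad\forall y\ge0.$$

By the separating hyperplane theorem, some convex combination of the vectors $D(S)$ dominates $\alpha'x$. Lemma 3(b) now gives $V^{CDLP}\ge\alpha'V^{SSDP}$. □

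### 4.2 The worst-case ratio of $SSDP$

**Theorem 2.** *For every $k\ge2$, $\alpha_k\le9\gamma_k$. Consequently $k\alpha_k\to9/e$ as $k\to\infty$.*

*Proof.* Let $H_n$ consist of all clauses with $k-1$ tails on $n$ elements, with equal weights summing to one. Sampling $k$ elements with and without replacement differ by at most $k^2/n$ in total variation. So

$$\mathrm{opt}(H_n)\le\max_{0\le q\le1}q(1-q)^{k-1}+k^2/n=\gamma_k+k^2/n.$$

Take orthonormal vectors $u_0,f,f_1,\dots,f_n$, and put

$$u_j=-\tfrac13u_0+\tfrac{\sqrt2}3f+\sqrt{\tfrac23}\,f_j.$$

These are unit vectors, with $\langle u_0,u_j\rangle=-\frac13$ and $\langle u_j,u_{j'}\rangle=\frac13$ for distinct elements $j,j'$. Give every clause the distribution in Table 1.

| Probability | Head | Tails |
|---|---|---|
| $1/9$ | offered | none offered |
| $2/3$ | not offered | each offered independently with probability $1/4$ |
| $2/9$ | offered | each offered independently with probability $3/4$ |

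Table 1: A distribution whose first two moments do not reveal the head.

For the head $j$ and distinct tails $b,b'$,

$$\begin{aligned}
E\chi_j&=\tfrac19-\tfrac23+\tfrac29=-\tfrac13,&E\chi_b&=-\tfrac19-\tfrac13+\tfrac19=-\tfrac13,\\
E\chi_j\chi_b&=-\tfrac19+\tfrac13+\tfrac19=\tfrac13,&E\chi_b\chi_{b'}&=\tfrac19+\tfrac16+\tfrac1{18}=\tfrac13.
\end{aligned}$$

So (5) holds. The first row of the table satisfies the clause, which gives $\mathrm{sdp}(H_n)\ge1/9$. Let $n\to\infty$ and apply Proposition 3 to get $\alpha_k\le9\gamma_k$. The limit follows from this and Theorem 1. □

### 4.3 Hardness

We use the following result, which assumes the Unique Games Conjecture of Khot [13]. A proof of the conjecture has been announced in a recent preprint [18], but we keep it as an explicit hypothesis.

**Raghavendra's theorem [19].** *Fix a finite family of Boolean predicates, and consider the problem of maximizing the weighted fraction of satisfied constraints from this family. Suppose that some instance has basic semidefinite value at least $\bar z$ and optimum at most $\underline z$. Under the Unique Games Conjecture, for every $\varepsilon>0$ it is NP-hard to distinguish instances with optimum at least $\bar z-\varepsilon$ from instances with optimum at most $\underline z+\varepsilon$.*

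The theorem does not require negated variables to be allowed. For the clause predicates with at most $k-1$ tails, the basic semidefinite value is $\mathrm{sdp}(H)$. The vectors that [19] assigns to the two values of variable $j$ are $(u_0\pm u_j)/2$.

**Theorem 3.** *Assume the Unique Games Conjecture. For every $k\ge2$ and $\alpha_k<\alpha\le1$, it is NP-hard to approximate $V^{CDLP}$ or $V^{DP}$ within a factor $\alpha$. This holds even if $T=d=1$ and all segments are MNL, or all are deterministic lists.*

*Proof.* By Proposition 3 there is a clause system with $\mathrm{opt}=\underline z$, $\mathrm{sdp}=\bar z$ and $\underline z<\alpha\bar z$. We may scale its weights to sum to one. Choose $\varepsilon>0$ with $\underline z+2\varepsilon<\alpha(\bar z-2\varepsilon)$, and apply Raghavendra's theorem.

A constraint in the resulting instances might repeat a variable. We merge repeated tails, and we delete any constraint whose head is also a tail, since it is never satisfied. This leaves a clause system with the same optimum.

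By Lemma 4, it is then NP-hard to distinguish $V^{DP}=V^{CDLP}\ge\bar z-2\varepsilon$ from $V^{DP}=V^{CDLP}\le\underline z+2\varepsilon$. An approximation within a factor $\alpha$ would distinguish them. □

By definition, $\alpha_kV^{SSDP}\le V^{CDLP}\le V^{SSDP}$. So under the conjecture, and unless P = NP, $SSDP$ has the best worst-case ratio of all polynomial-time upper bounds on $CDLP$, for each $k$. Theorems 1–3 also settle the stochastic problem.

**Corollary 1.** *Consider random utility segments with consideration sets of size at most $k$, and products that use $d=o(k)$ resources. As $k\to\infty$, a policy earning $(9/e-o(1))V^{DP}/k$ can be computed in expected polynomial time. Under the Unique Games Conjecture, achieving any factor above $9\gamma_k=(9/e+o(1))/k$ is NP-hard.*

## 5 Comparison with product cuts

The lower bound of $2\gamma_k$ in the next theorem is the guarantee of [7], carried over to networks. The theorem shows that product cuts of all orders cannot improve on it, while the semidefinite constraint always does.

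**Theorem 4.** *For every $k\ge2$, over the instances of §1.1–1.2 with positive value,*

$$\inf\ V^{CDLP}/V^{SDCP+}=2\gamma_k<\alpha_k.$$

*Proof.* Write $\gamma=\gamma_k$, and note that $\gamma\le1/4$.

*Lower bound.* In both $SDCP+$ and $SSDP$, all segments that consider $j$ agree on the probability $\mu_j$ that it is offered. Draw $\beta$ uniformly from $(0,1/2)$. Offer $j$ surely if $\mu_j>1-\beta$, never if $\mu_j<\beta$, and independently with probability $1/k$ otherwise.

A clause with relaxed probability $z$ has $\mu_j\ge z$ and $\mu_b\le1-z$ for all tails $b$. It is satisfied with probability at least $\gamma$ when $\beta\le z$, and surely when $\beta>1-z$. Its overall probability $F_1$ of being satisfied thus obeys

$$F_1\ge2\gamma z+(1-2\gamma)\max\{2z-1,0\}.\tag{6}$$

By (1), (4) and Lemma 3(b), $V^{CDLP}\ge2\gamma V^{SDCP+}$.

*Upper bound.* Apply the list version of Lemma 4 to $H_n$ with $n$ large. This gives an instance with some number $J$ of products and optimal revenue at most $\gamma+2\varepsilon$.

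Make $M$ copies of every product, and sample $K=\lceil M^{3/2}\rceil$ new segments independently. To sample one, choose an old segment $l$ with probability $\pi_l$, and replace each product on its list by an independent uniform copy. Give it arrival probability $R^{-a}/K$, where $a$ is the level of its head.

The revenue of a fixed offer set is now an average of $K$ independent variables in $[0,1]$. Their mean is the expected revenue of a random offer set in the old instance, so it is at most $\gamma+2\varepsilon$. By Hoeffding's inequality, the probability that some offer set earns more than $\gamma+3\varepsilon$ is at most $2^{JM}e^{-2\varepsilon^2K}$. This tends to zero as $M\to\infty$.

Two sampled segments share two or more products with probability at most $k^2/M^2$. The expected number of such pairs is $O(M)=o(K)$. So for large $M$ there is a sample in which no offer set earns more than $\gamma+3\varepsilon$, and in which deleting at most $\varepsilon K$ segments removes all such pairs. Deletion does not raise revenue.

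In the remaining instance, the product cuts only equate the probabilities of offering single products. Let each segment be offered only its head with probability $1/2$, and exactly its tails otherwise. All these probabilities equal $1/2$, so the cuts hold and $V^{SDCP+}\ge(1-\varepsilon)/2$. Let $\varepsilon\to0$.

*Strict inequality.* Take an $SSDP$ solution and a clause $(j,B)$, and let $\nu$ be the distribution that the solution induces on subsets of $B\cup\{j\}$. Let $F_2\ge\gamma$ be the probability that independent rounding satisfies the clause. Let $F_3$ be the probability that the set $\{j':\langle g,u_{j'}\rangle>0\}$ satisfies it. The quantities $z,F_1,F_2,F_3$ are continuous functions of $\nu$.

By (6), $G=(F_1+F_2)/2-2\gamma z$ is nonnegative, and it is positive unless $z=1/2$. If $z=1/2$, then $\mu_j\ge1/2\ge\mu_b$ for all tails $b$, and a strict inequality anywhere makes $F_1>\gamma$.

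So $G=0$ forces $z$ and all the marginals to equal $1/2$. Then $\nu$ puts half its mass on $\{j\}$ and half on $B$. Hence $u_b=-u_j$ for all tails, and $F_3=1/2>2\gamma z$.

The possible $\nu$ form finitely many compact simplices, one for each size of $B$. We have shown that $F_3-2\gamma z>0$ wherever the nonnegative function $G$ vanishes. For small $\theta>0$, the function $(1-\theta)G+\theta(F_3-2\gamma z)$ is therefore bounded below by some $\zeta_k>0$. The corresponding mixture of the three roundings satisfies each clause with probability at least $(2\gamma+\zeta_k)z$. Lemma 3(b) gives $\alpha_k>2\gamma$. □

For the smallest values of $k$, Proposition 3 lets us read off guarantees from known roundings of the same relaxation. These are the algorithm of Lewin, Livnat, and Zwick [14] for directed cuts, and that of Zwick [22] for constraints on three variables. Table 2 collects the values.

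| $k$ | Product cuts | $SSDP$ |
|---|---|---|
| 2 | $1/2$ | at least $0.874$ |
| 3 | $8/27\approx0.296$ | at least $1/2$ |
| $k\to\infty$ | $(2/e+o(1))/k$ | $(9/e+o(1))/k$ |

Table 2: Worst-case ratio of $CDLP$ to each bound.

## 6 Conclusions and further research

For random utility segments that consider at most $k$ products, one semidefinite constraint gives $SDCP$ the worst-case ratio $\alpha_k=(9/e+o(1))/k$. Under the Unique Games Conjecture it is NP-hard to do better, for every $k$. When products use $o(k)$ resources, a policy attains the same leading constant at all capacity levels.

These are worst-case results, and we have not tested the method numerically. The hard instances have widely spread fares. This is unavoidable in one period, where revenue-ordered offer sets lose only a factor logarithmic in the ratio of the highest to the lowest fare [5]. The error term in Theorem 1 decays slowly, so the rounding would need to be tuned for the small values of $k$ met in practice. We also do not have a closed form for $\alpha_k$ at any fixed $k$.

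One further question concerns segments that satisfy only the monotonicity property (2), without being random utility models. Independent rounding still guarantees $\gamma_k$ for them, because each product is the only one offered in a given consideration set with at least that probability. Our hardness result also still applies. The threshold therefore remains of order $1/k$, but we do not know its leading constant, which lies between $1/e$ and $9/e$.
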